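# Exact Asymptotics of Penalized Regression under Misspecified Smoothness: Only the Jumps Matter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which feature of the regression function determines the error of a penalized estimator whose penalty assumes too much smoothness. Suppose the $l$th derivative of the function has bounded variation, and a total-variation penalty of order $k>l+1$ is used. We show that the squared error of the best-tuned estimator, multiplied by an explicit power of $n$, converges in probability. The limit depends on the function only through the $\ell_q$ norm of the jumps of its $l$th derivative, where $q=(2k-1)/(k+l)$. The locations and signs of the jumps, and all continuous variation, have no effect. The result extends to derivatives of finite $p$-variation for every $p<q$, and fails for $p=q$. It covers locally adaptive regression splines, trend filtering and, with other exponents, $L_d$ Sobolev penalties for $1<d<\infty$. We also find the limiting error as a function of the tuning parameter. When $l$ is known and a jump is present, two fits suffice to estimate this curve and to tune as well as an oracle.

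*Key words and phrases:* Exact constants, jumps, misspecification, penalized regression, Sobolev, total variation, trend filtering.

## 1. Introduction

Consider the regression model
$$y_i=f^*(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$
where the errors are independent and identically distributed, with mean zero and variance $\sigma^2>0$. Given a roughness penalty $Q$, we estimate $f^*$ by
$$\hat f_\lambda\in\operatorname*{argmin}_g\ \|y-g\|_n^2+\lambda Q(g). \tag{1.2}$$
Here $\|\cdot\|_n$ is the norm of the inner product $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, and functions are evaluated at the design points. A common penalty is $P_k(g)$, the total variation of $g^{(k-1)}$. It gives the locally adaptive regression splines of Mammen and van de Geer (1997), and its discrete version gives trend filtering (Tibshirani (2014)). On $\mathcal F_k=\{g:P_k(g)<\infty\}$, both attain the squared-error rate $n^{-2k/(2k+1)}$.

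Simon and Shojaie (2021) studied the case in which $P_k$ is used but $f^*$ lies only in $\mathcal F_{l+1}$, with $l+1<k$. They approximated $f^*$ by smooth *representatives* and obtained upper bounds on the error. For $l=0$, their bound is
$$O_p\big(n^{-2k/(4k-1)}P_1(f^*)^{(4k-2)/(4k-1)}\big).$$
Their simulations suggested that this rate is sharp and that their rate for $l\ge1$ is not. Bannick and Simon (2023) obtained tighter bounds by using convolutions with higher-order kernels as representatives. Miller and Hohage (2022) give related bounds for inverse problems, using real interpolation.

The total-variation bounds measure the difficulty of $f^*$ by $P_{l+1}(f^*)$. For $l=0$, they therefore treat a single step, a staircase and the Cantor function alike. We ask whether the estimator does so too, and if not, what it measures instead.

Let $R_n=\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2$ be the smallest error on the solution path. Let $J(t)$ be the jump of $f^{*(l)}$ at $t\in(0,1)$, and put $\|J\|_q^q=\sum_t|J(t)|^q$. We prove that, for every $f^*\in\mathcal F_{l+1}$,
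$$n^{\gamma}R_n\ \xrightarrow{\,p\,}\ C_{k,l,1}\,\sigma^{2\gamma}\,\|J\|_q^{2-2\gamma},\qquad \gamma=\frac{2k(2l+1)}{4k(l+1)-1},\quad q=\frac{2k-1}{k+l}, \tag{1.3}$$
where $0<C_{k,l,1}<\infty$ depends only on $k$ and $l$. Thus one jump makes the rate $n^{-\gamma}$ unimprovable by any tuning rule. Without a jump, the best error is $o_p(n^{-\gamma})$.

The closest precedents concern linear operations on $f^*$. The error of a kernel density estimator at a piecewise smooth density involves the sum of the squared jumps (van Eeden (1985); Cline and Hart (1991)). Our result for quadratic penalties is the smoothing-spline counterpart of that fact. In analysis, Poliakovsky (2018) showed that certain limits of integrated increments of a function of bounded variation depend only on its jumps.

For total-variation estimators, the available results include risk bounds at splines of the correct degree (Guntuboyina et al. (2020); Ortelli and van de Geer (2021)) and pointwise limit laws for $k=1$ (Mammen and van de Geer (1997); Ghoshal, Goswami and Chatterjee (2026)). To our knowledge, neither the limit (1.3) nor the lower bound that it contains has been proved before.

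## 2. Framework

Fix an integer $k\ge2$ and a real number $1\le d<\infty$. We assume that the errors have a moment generating function that is finite near zero.

For an interval $I$, let $P_I(g)$ be the total variation of the measure $D^kg$ on the interior of $I$. Put $Q_I=P_I$ if $d=1$, and $Q_I(g)=\int_I|g^{(k)}|^d$ if $d>1$. For a finite union $U$ of disjoint closed intervals, $Q_U$ is the sum over the components, $\|\cdot\|_U$ is the $L_2(U)$ norm, and $|U|$ is the length. We omit the subscript when $U=[0,1]$, and write $\mathcal F=\{g:Q(g)<\infty\}$.

The vector of fitted values $\hat f_\lambda$ minimizes $\|y-v\|_n^2+\lambda Q_n(v)$ over $v\in\mathbb R^n$, where
$$Q_n(v)=\min\{Q(g):g(x_i)=v_i\text{ for all }i\}\qquad\text{or}\qquad Q_n(v)=n^{kd-1}\sum_{i=1}^{n-k}|\Delta^kv_i|^d. \tag{2.1}$$
The first choice is (1.2). The second uses forward differences, and is trend filtering when $d=1$. All our results hold for both, with the same constants.

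The argument has two parts.

i) We find the minimum *value* of the penalized criterion. The cost of approximating $f^*$ is concentrated on a short set, whereas the gain from fitting noise is spread evenly over $[0,1]$. The two contributions therefore add, although the estimator is nonlinear.

ii) We give the squared error a variable weight in the criterion. The minimum is concave in this weight, and its derivative is the error of the estimator.

### 2.1. Illustrative example

Take $k=2$, $d=1$ and $f^*=I(x>1/2)$. Simon and Shojaie (2021) approximate a step by a linear ramp of half-width $\delta$. The ramp has squared error $\delta/6$ and penalty $1/\delta$, so its smallest penalized cost is
$$\min_\delta\,(\delta/6+\lambda/\delta)=(2\lambda/3)^{1/2}.$$
No representative does better to first order. At $\lambda=\tau n^{-8/7}$, our results give
$$n^{4/7}\|\hat f_\lambda-f^*\|_n^2\ \xrightarrow{\,p\,}\ (\tau/6)^{1/2}+V\sigma^{8/3}\tau^{-2/3},$$
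where $V$ is the constant in Lemma 1.

Now divide the step into $N$ steps of height $1/N$. The total variation is unchanged, but the first term is multiplied by $N^{-1/2}$, and the limit of $n^{4/7}R_n$ by $N^{-2/7}$. For the Cantor function, the first term vanishes.

### 2.2. A limit theorem for the error

We begin with the gain from fitting noise. Let $W$ be a standard Brownian motion, and define
$$G(I)=\sup_{u:\,Q_I(u)<\infty}\Big\{2\int_Iu\,dW-\|u\|_I^2-Q_I(u)\Big\}.$$
The integral is defined pathwise, by parts. Let $G^0(I)$ be the same supremum over functions that vanish near both ends of $I$.

**Lemma 1.** *There is a constant $V=V_{k,d}\in(0,\infty)$ such that $G([0,T])/T$ and $G^0([0,T])/T$ both converge to $V$ in probability as $T\to\infty$.*

The proof is in Section S.1. It uses subadditivity and cut-off functions, as in stochastic homogenization (Dal Maso and Modica (1986)). The analogue for $k=d=1$ is, by duality, the law of large numbers for the Brownian taut string of Lifshits and Setterqvist (2015).

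The cost of approximating $f^*$ is described by
$$\mathcal E_U(g)=\|g-f^*\|_U^2+\lambda Q_U(g),\qquad M(\lambda,f^*)=\min_{g\in\mathcal F}\mathcal E(g).$$
Given $\theta\in(0,1]$, set
$$\beta=\frac{2}{2kd+d-2},\qquad \kappa=1-(d-1)\beta,\qquad \gamma=\frac{kd\,\theta\beta}{\theta+\beta},$$
$$r_n=n^{-\gamma},\qquad \lambda_n=n^{-\gamma/\theta},\qquad V_\sigma=V\sigma^{2kd\beta}.$$
Then $\kappa>0$, $\gamma<1$, and $r_n=\lambda_n^\theta=(n^{-kd}/\lambda_n)^\beta$. Let $\omega(m)^2$ be the average squared oscillation of $f^*$ over the $m$ intervals $[(j-1)/m,j/m]$. For a bounded measurable $f^*$ and a number $A\ge0$, we use the following conditions.

- **(C1)** $\lambda^{-\theta}M(\lambda,f^*)\to A$ as $\lambda\to0$.
- **(C2)** For each $\eta>0$, there is a finite union of intervals $U$ with $|U|\le\eta$ and $\liminf_{\lambda\to0}\lambda^{-\theta}\inf_g\mathcal E_U(g)\ge A-\eta$.
- **(C3)** $k\gamma>1/2$, and $\omega(m)^2=O(m^{-b})$ for some $b>\gamma$.

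Condition (C2) says that the approximation cost is concentrated. Condition (C3) controls discretization.

**Theorem 1.** *Suppose (C1)–(C3) hold. For each $\tau>0$ and $\lambda=\tau\lambda_n$,*
$$n^\gamma\|\hat f_\lambda-f^*\|_n^2\ \xrightarrow{\,p\,}\ L(\tau)\equiv(1-\theta)A\tau^\theta+\kappa V_\sigma\tau^{-\beta}, \tag{2.2}$$
$$n^\gamma\lambda Q_n(\hat f_\lambda)\ \xrightarrow{\,p\,}\ \Pi(\tau)\equiv\theta A\tau^\theta+\beta V_\sigma\tau^{-\beta}. \tag{2.3}$$
*The convergence in (2.2) is uniform on compact subsets of $(0,\infty)$. Moreover,*
$$n^\gamma R_n\ \xrightarrow{\,p\,}\ \inf_{\tau>0}L(\tau). \tag{2.4}$$

The proof is in Section S.2.

### 2.3. Representatives of functions with jumps

Let $0\le l\le k-1$ be an integer with $(k-l)d>1$. With $\psi(x)=x^lI(x>0)/l!$, define the cost of a unit jump by
$$B=B_{k,l,d}=\inf\big\{\|w-\psi\|_{\mathbb R}^2+Q_{\mathbb R}(w):\ w-\psi\text{ has compact support}\big\}.$$
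Take
$$\theta=\frac{2l+1}{2l+(k-l)d},\qquad q=2+(d-2)\theta,\qquad\text{so that}\qquad\gamma=\frac{2k(2l+1)}{4k(l+1)+1-2/d}. \tag{2.5}$$
Here $\theta<1$ and $q>1$.

We say that $f^{*(l)}$ has finite $p$-variation if $f^*$ is an $l$-fold indefinite integral of a function $\phi$ for which $\sum_j|\phi(t_{j+1})-\phi(t_j)|^p$ is bounded over all partitions. For $l=0$, we take $\phi=f^*$. The case $p=1$ is the class $\mathcal F_{l+1}$. The jumps are $J(t)=\phi(t+)-\phi(t-)$.

**Lemma 2.** *We have $0<B<\infty$. If $f^{*(l)}$ has finite $p$-variation for some $1\le p<q$, then (C1)–(C3) hold with $A=B\|J\|_q^q$.*

The lower bound on the cost comes from rescaling around each jump. For the upper bound, we approximate $f^{*(l)}$ by step functions and show that the remainder has negligible cost. The details are in Section S.3.

With $\nu=\beta/(\theta+\beta)$, we have $q\nu=2-2\gamma$. The weighted arithmetic–geometric mean inequality therefore gives
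$$\inf_\tau L(\tau)=C_{k,l,d}\,\sigma^{2\gamma}\|J\|_q^{2-2\gamma},\qquad C_{k,l,d}=\Big(\frac{(1-\theta)B}{\nu}\Big)^{\nu}\Big(\frac{\kappa V}{1-\nu}\Big)^{1-\nu}. \tag{2.6}$$

## 3. Limits for Total-Variation Penalties

### 3.1. Choice of $\lambda$

The error in (2.2) is not observed, but the penalty in (2.3) is, and both involve the same two unknown constants. Let $\hat A$ and $\hat V$ solve the two linear equations
$$\theta\hat A\tau^\theta+\beta\hat V\tau^{-\beta}=n^\gamma\tau\lambda_nQ_n(\hat f_{\tau\lambda_n}),\qquad\tau=1,2.$$
Define $\hat L$ by substituting $(\hat A,\hat V)$ for $(A,V_\sigma)$ in $L$. Let $\hat\tau$ minimize $\hat L$, with $\hat\tau=1$ if either estimate is nonpositive.

**Corollary 1.** *Under the conditions of Lemma 2, for any $d$, suppose that $J\not\equiv0$. Then*
$$\frac{\|\hat f_{\hat\tau\lambda_n}-f^*\|_n^2}{R_n}\xrightarrow{\,p\,}1\qquad\text{and}\qquad\frac{n^{-\gamma}\hat L(\hat\tau)}{R_n}\xrightarrow{\,p\,}1.$$

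Indeed, the linear system is nonsingular, so $\hat A$ and $\hat V$ are consistent by (2.3). Hence $\hat\tau$ converges to the minimizer of $L$, and the claims follow from (2.4) and the uniformity in (2.2). The rule requires $l$, but not $\sigma$, $B$, $V$ or the jumps.

### 3.2. Estimating $f^*\in\mathcal F_{l+1}$ using $P_k$

For the rest of this section, $d=1$. Theorem 1, Lemma 2 and (2.6) give our main result.

**Theorem 2.** *Let $k>l+1\ge1$, and let $\gamma$ and $q$ be as in (1.3). Suppose $f^*\in\mathcal F_{l+1}$ or, more generally, that $f^{*(l)}$ has finite $p$-variation for some $1\le p<q$. Then*
$$n^\gamma R_n\ \xrightarrow{\,p\,}\ C_{k,l,1}\,\sigma^{2\gamma}\|J\|_q^{2-2\gamma}.$$

No separation between jumps is required, and they may be dense in $[0,1]$. The error distribution enters only through its variance. Because $q>1$, the limit over $\{P_{l+1}(f^*)\le1\}$ is largest when all the variation lies in a single jump.

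### 3.3. The range of validity

Rough enough continuous variation does contribute to the error, and Theorem 2 reaches the exact threshold.

**Lemma 3.** *There is an $f^*$ whose $l$th derivative is continuous and has finite $q$-variation, but for which $n^\gamma R_n$ does not tend to zero in probability.*

The function resembles a different spline at each of a sparse sequence of sample sizes. It is constructed in Section S.4.

The requirement $k>l+1$ is also essential. When the order is correct, $\theta=1$, and the first term in (2.2) disappears.

**Corollary 2.** *Suppose $f^*\in\mathcal F_k$ and $D^kf^*$ is singular with respect to Lebesgue measure. Using $P_k$, we have $R_n=o_p(n^{-2k/(2k+1)})$.*

This is also proved in Section S.4. Jumps of $f^{*(l)}$ thus cost nothing to first order when $k=l+1$, and they determine the entire limit when $k>l+1$.

### 3.4. A comparison with earlier bounds

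For $l=0$, the exponents of $n$ and of $\|J\|_q$ in Theorem 2 agree with those in Lemma 2 of Simon and Shojaie (2021). Their bound becomes an asymptotic equality when $P_1(f^*)$ is replaced by $\|J\|_{2-1/k}$ and the constant is supplied.

For $l\ge1$, an upper bound of order $n^{-\gamma}$ follows from the convolution representatives of Bannick and Simon (2023), and we claim no novelty for that bound. Theorem 2 shows that it cannot be improved, and identifies exactly the functions in $\mathcal F_{l+1}$ that attain it.

The simulations of Simon and Shojaie (2021) used $R_n$ itself. Their fitted exponents compare with ours as follows.

| $(k,l)$ | Published estimate (standard error) | $\gamma$ |
|---|---|---|
| $(2,0)$ | 0.572 (0.006) | $4/7\approx0.571$ |
| $(3,0)$ | 0.548 (0.005) | $6/11\approx0.545$ |
| $(3,1)$ | 0.780 (0.018) | $18/23\approx0.783$ |

## 4. Limits for Sobolev Penalties

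Now let $d>1$. Penalizing by $Q$ or by the seminorm $Q^{1/d}$ gives the same solution path, apart from its end points, and hence the same $R_n$. A jump in $f^{*(k-1)}$ now has infinite penalty, so the case $l=k-1$ is included. Theorem 1, Lemma 2 and the construction in Section S.4 give the following.

**Theorem 3.** *Let $1<d<\infty$ and $0\le l\le k-1$, and let $\gamma$ and $q$ be as in (2.5). If $f^{*(l)}$ has finite $p$-variation for some $1\le p<q$, then*
$$n^\gamma R_n\ \xrightarrow{\,p\,}\ C_{k,l,d}\,\sigma^{2\gamma}\|J\|_q^{2-2\gamma}.$$
*The conclusion can fail for $p=q$.*

For Sobolev penalties, Simon and Shojaie (2021) obtained the exponent $2k/(4k+1)$ when $l=0$, and $2k/(3k-l+1)$ when $1\le l<k-1$. The exact exponent is strictly larger in every case.

For a function with a jump, $\gamma=2k/(4k+1-2/d)$. An error of $o_p(n^{-1/2})$, the usual requirement for nuisance estimation in semiparametric inference, is therefore attainable if and only if $d<2$.

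When $d=2$, we have $q=2$ and $\gamma=(2l+1)/(2l+2)$, and the constants are explicit (Section S.5):
$$V=\frac1{2k\sin(\pi/(2k))},\qquad B=\frac1{2k\sin((2l+1)\pi/(2k))}. \tag{4.1}$$
Among these penalties, $d=2$ is the only one for which the jumps enter through their sum of squares.

## 5. Discussion

Under misspecified smoothness, the limiting error separates into a sum over jumps and a noise term that does not depend on $f^*$. This determines the rate, the constant and the best tuning parameter at every $f^*\in\mathcal F_{l+1}$ whose $l$th derivative has a jump.

The limits hold for a fixed $f^*$ and are not uniform over $\mathcal F_{l+1}$. At a given sample size, a steep continuous rise behaves like a jump, and nearby jumps behave like one. Convergence may be slow for large $l$, because the noise is averaged over only about $n^{1-\gamma}$ effective intervals. We have no closed form for $V$ when $d\ne2$, and we have treated only equally spaced designs. In several dimensions, it would be interesting to know whether the sum over jumps becomes an integral over the edges of $f^*$.

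## Supplementary Material

Throughout, $C$ is a constant that may change from line to line. We often use the inequality
$$|a+a'|^s\le(1+\alpha)|a|^s+C_\alpha|a'|^s,\qquad s\in\{2,d\},\quad\alpha>0. \tag{S1}$$

### S.1. Proof of Lemma 1

**Three inequalities.** On an interval $I$ of length $h$, Taylor's formula and the equivalence of norms on polynomials give
$$\operatorname*{ess\,sup}_I|g^{(j)}|\le Ch^{-j}\{h^{-1/2}\|g\|_I+h^{k-1}P_I(g)\},\qquad0\le j<k.$$
Also $P_I\le h^{1-1/d}Q_I^{1/d}$. Let $c$ be any function that is constant on each of $m$ equal subintervals of $[0,1]$. Applying the case $j=1$ to $g-c$ on each subinterval and summing, we obtain
$$\|g'\|_{L_1}\le C\{m\|g-c\|+m^{1-k}P(g)\},\qquad\|g'\|\le C\{m\|g-c\|+m^{3/2-k}P(g)\}. \tag{S2}$$

Write $H_I(u)=\|u\|_I^2+Q_I(u)$. Let $|I|=1$, and let $\chi$ be a translate or reflection of a fixed smooth function, equal to zero near one end of $I$ and to one near the other. Leibniz's rule and the derivative bounds give
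$$H_I(\chi u)\le C\{H_I(u)+H_I(u)^{d/2}\}. \tag{S3}$$

**The limit of $G$.** Suppose $1\le|I|\le2$, and let $Z_I$ be the oscillation of $W$ on $I$. Integration by parts and (S2), rescaled and with $c=0$, give
$$\Big|\int_Iu\,dW\Big|\le CZ_I\{m\|u\|_I+m^{1-k}(1+Q_I(u))\} \tag{S4}$$
for every integer $m\ge1$. Taking $m=\lceil2C(1+Z_I)\rceil$ yields $0\le G(I)\le C(1+Z_I)^4$.

The array $G([i,j])$ is thus nonnegative and integrable. It is subadditive over adjacent intervals, and it is stationary under the ergodic unit shift of the Brownian increments. By the subadditive ergodic theorem (Kingman (1968)), $G([0,T])/T$ converges almost surely along the integers to a finite constant $V$. For real $T$, subadditivity gives
$$G([0,\lceil T\rceil+1])-O_p(1)\le G([0,T])\le G([0,\lfloor T\rfloor-1])+O_p(1),$$
so the convergence holds in probability.

To see that $V>0$, fix a nonzero smooth $u_0$ supported in $(0,1)$. On each unit interval, use the better of zero and a translate of $u_0$. This gives $V\ge\mathrm E\{2\int u_0\,dW-H_{[0,1]}(u_0)\}_+>0$.

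**The limit of $G^0$.** Let $u$ come within one of the supremum $G([0,T])$. Then $H_{[0,T]}(u)\le\tilde G+2$, where $\tilde G$ is the same supremum with $2W$ in place of $W$. The preceding bounds give $\tilde G=O_p(T)$.

Let $\mathcal I$ consist of $\lfloor T/\log T\rfloor$ consecutive unit intervals at each end of $[0,T]$. At each end, one of them satisfies $H_I(u)=O_p(\log T)$. Keep $u$ between these two intervals, multiply it by $\chi$ on them, and set it to zero beyond them.

The discarded part of the objective is at most $\sum_{I\in\mathcal I}G(I)=O_p(T/\log T)$. Since $\max_{I\in\mathcal I}Z_I=O_p(\log T)$, (S3) and (S4) show that the two new pieces contribute $O_p((\log T)^C)$. Hence $G-o_p(T)\le G^0\le G$. ∎

### S.2. Proof of Theorem 1

Write $r=r_n$ and $\lambda=\tau\lambda_n$. Steps 1 and 2 also hold when $\sigma=0$. They apply to $f^*=0$ with $A=0$ and the same $\theta$.

**Step 1: the minimum in white noise.** Put
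$$\xi_U(u)=\sigma n^{-1/2}\int_Uu\,dW,\qquad H^\lambda_U(u)=\|u\|_U^2+\lambda Q_U(u).$$
For fixed $U$ and $c>0$, we claim that
$$r^{-1}\sup_u\{2\xi_U(u)-cH_U^\lambda(u)\}\ \xrightarrow{\,p\,}\ |U|\zeta(c),\qquad\zeta(c)=c^{1-2kd\beta}V_\sigma\tau^{-\beta}, \tag{S5}$$
whether or not $u$ is required to vanish near the end points of $U$.

For $c=1$ and $\sigma>0$, substitute $u(x)=\rho^{1/2}w(x/h)$, where $\rho=\{(\sigma^2/n)^{kd}/\lambda\}^\beta$ and $h=\sigma^2/(n\rho)\to0$. The supremum on a component $I$ then has the law of $\rho hG([0,|I|/h])$, or of its analogue with $G^0$. Lemma 1 gives (S5). For general $c$, factor out $c$ and replace $\sigma$ by $\sigma/c$.

Let $\Psi(g)=\mathcal E(g)-2\xi(g-f^*)$, where $\xi(f^*)$ is a Wiener integral. We show that
$$r^{-1}\inf_g\Psi(g)\ \xrightarrow{\,p\,}\ A\tau^\theta-V_\sigma\tau^{-\beta}. \tag{S6}$$

Let $f^O$ minimize $\mathcal E$, so that $\mathcal E(f^O)=\{A\tau^\theta+o(1)\}r$. Since $f^O$ is deterministic, $\xi(f^O-f^*)=O_p((r/n)^{1/2})=o_p(r)$. Take $U$ from (C2), and let $U'$ be the closure of its complement. Because $\mathcal E\ge\mathcal E_U+\mathcal E_{U'}$,
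$$\mathcal E_{U'}(f^O)\le\{\eta\tau^\theta+o(1)\}r.$$

For the lower bound, fix $\alpha\in(0,1)$ and write $u=g-f^O$. We have
$$H^\lambda_U(u)\le2^d\{\mathcal E_U(g)+\mathcal E(f^O)\},\qquad H^\lambda_{U'}(u)\le(1+\alpha)\mathcal E_{U'}(g)+C_\alpha\mathcal E_{U'}(f^O). \tag{S7}$$
It follows that
$$\begin{aligned}\Psi(g)\ge{}&(1-\alpha)\mathcal E_U(g)+\{\alpha2^{-d}H_U^\lambda(u)-2\xi_U(u)\}+\{(1+\alpha)^{-1}H^\lambda_{U'}(u)-2\xi_{U'}(u)\}\\&-\alpha\mathcal E(f^O)-C_\alpha\mathcal E_{U'}(f^O)-2\xi(f^O-f^*).\end{aligned}$$
By (C2) and (S5),
$$r^{-1}\inf\Psi\ge\tau^\theta\{(1-\alpha)(A-\eta)-\alpha A-C_\alpha\eta\}-\eta\zeta(\alpha2^{-d})-\zeta\big((1+\alpha)^{-1}\big)-o_p(1).$$

For the upper bound, take $u$ supported in the interior of $U'$. By (S1),
$$\mathcal E(f^O+u)\le\mathcal E(f^O)+(1+\alpha)H^\lambda_{U'}(u)+C_\alpha\mathcal E_{U'}(f^O).$$
Optimizing over $u$ and using (S5) gives
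$$r^{-1}\inf\Psi\le\tau^\theta(A+C_\alpha\eta)-(1-\eta)\zeta(1+\alpha)+o_p(1).$$
Letting $\eta\to0$ and then $\alpha\to0$ in both bounds proves (S6).

We also record a consequence of (S5) and the first inequality of (S7), with $U=[0,1]$:
$$X_n\equiv\sup_g\{2\xi(g-f^*)-\mathcal E(g)/2\}=O_p(r). \tag{S8}$$

**Step 2: the minimum in regression.** For both penalties in (2.1), $Q_n^{1/d}$ is a seminorm, and two further properties hold.

(a) For every $g\in\mathcal F$, we have $Q_n(g)\le Q(g)$.

(b) For every $v\in\mathbb R^n$, there is a function $g=g_v$ with $Q(g)\le Q_n(v)$ and
$$|v_i-g(x_i)|\le C\int_{x_{i-1}}^{x_i}|g'|,\qquad i=1,\dots,n, \tag{S9}$$
where $x_0=0$.

These are immediate for the first penalty. For the second, let $N_k$ be the cardinal B-spline supported on $[0,k]$. It is nonnegative, has integral one, and its integer translates sum to one. Property (a) follows from Jensen's inequality and the identity
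$$n^k\Delta^kg(x_i)=n\int N_k(nx-i)\,D^kg(dx).$$

For (b), extend $v$ to $\mathbb Z$ so that all new $k$th differences vanish, and set $g_v(x)=\sum_jv_jN_{k+1}(nx-j+1)$. On $(x_{i-1},x_i)$, its $k$th derivative is $n^k\Delta^kv_{i-k}$, so $Q(g_v)=Q_n(v)$. The left side of (S9) and the integral on its right are seminorms of $(v_{i-k},\dots,v_i)$ that do not depend on $i$ or $n$. By local linear independence of B-splines, the integral vanishes only on constant vectors, where the left side vanishes too. This proves (S9).

We next couple the two kinds of noise. Under our assumption on the errors, the theorem of Komlós, Major and Tusnády (1976) provides a Brownian motion $\tilde W$ with $\max_{j\le n}|\sum_{i\le j}\epsilon_i-\sigma\tilde W(j)|=O_p(\log n)$. Taking $W(x)=n^{-1/2}\tilde W(nx)$, we have
$$\sup_{0\le x\le1}\Big|n^{-1}\sum_{i\le nx}\epsilon_i-\sigma n^{-1/2}W(x)\Big|+n^{-1}\max_i|\epsilon_i|=O_p(n^{-1}\log n). \tag{S10}$$

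Fix $K$. Consider all pairs $(v,g)$ that satisfy (S9), $\lambda Q(g)\le Kr$, and $\min(\|v-f^*\|_n^2,\|g-f^*\|^2)\le Kr$. We claim that, uniformly over these pairs,
$$\|v-f^*\|_n^2=\|g-f^*\|^2+o(r),\qquad\langle\epsilon,v-f^*\rangle_n=\xi(g-f^*)+o_p(r). \tag{S11}$$
Two facts are used in proving this. First, $P(g)\le C(r/\lambda_n)^{1/d}=Cr^{1/2}(nr)^k$. Second, we may choose $c$ in (S2) so that $\|g-c\|\le\|g-f^*\|+\omega(m)$.

Comparing $v$ and the sampled $f^*$ with their piecewise constant extensions gives
$$\big|\|v-f^*\|_n-\|g-f^*\|\big|\le\omega(n)+Cn^{-1}\|g'\|.$$
By (S2) with $m=\lceil n/\log n\rceil$, the right side is at most
$$\omega(n)+\frac{C\{\|g-f^*\|+\omega(m)\}}{\log n}+Cr^{1/2}(\log n)^kn^{1/2-k\gamma}.$$
By (C3), this is $o(1)(\|g-f^*\|+r^{1/2})$. Both distances are therefore $O(r^{1/2})$, and the first claim in (S11) follows.

Integration by parts, (S9) and (S10) give
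$$|\langle\epsilon,v\rangle_n-\xi(g)|\le O_p(n^{-1}\log n)(1+\|g'\|_{L_1}).$$
By (S2) with $m=\lceil nr\rceil$, we have $\|g'\|_{L_1}\le Cnr\{r^{1/2}+\omega(m)\}$. The factor in braces decays polynomially in $n$, so the difference above is $o_p(r)$. Apply this also to $f^O$ and its sampled vector $v^O$, and subtract. The remaining terms, $\langle\epsilon,v^O-f^*\rangle_n$ and $\xi(f^O-f^*)$, are centered with variance $O(r/n)$. This proves (S11).

Now put
$$\mathcal E_n(v)=\|v-f^*\|_n^2+\lambda Q_n(v),\qquad\Psi_n(v)=\mathcal E_n(v)-2\langle\epsilon,v-f^*\rangle_n.$$
The minimizer of $\Psi_n$ is $\hat f_\lambda$. If $\Psi(g)\le\inf\Psi+r/n$, then $\mathcal E(g)\le2\Psi(g)+2X_n=O_p(r)$. Sampling this $g$, and using (a) and (S11), gives $\min\Psi_n\le\inf\Psi+o_p(r)$.

Conversely, (b), (S8) and (S11) show that, uniformly on $\{\mathcal E_n\le Kr\}$,
$$\Psi_n(v)\ge\inf\Psi-o_p(r),\qquad\Psi_n(v)\ge\mathcal E_n(v)/2-X_n-o_p(r).$$
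Take $K>A\tau^\theta$, so that $\mathcal E_n(v^O)<Kr$ for large $n$. If $\mathcal E_n(\hat f_\lambda)>Kr$, then by convexity the segment from $v^O$ to $\hat f_\lambda$ contains a point with $\mathcal E_n=Kr$ and $\Psi_n\le\Psi_n(v^O)$. The second inequality then gives
$$Kr/2\le X_n+\Psi_n(v^O)+o_p(r).$$
The limiting probability of this event tends to zero as $K\to\infty$. The first inequality therefore applies to $\hat f_\lambda$, and (S6) yields
$$r^{-1}\min\Psi_n\ \xrightarrow{\,p\,}\ A\tau^\theta-V_\sigma\tau^{-\beta}. \tag{S12}$$

**Step 3: differentiating the minimum.** For $a>0$, define
$$\Phi_n(a,\tau)=r^{-1}\min_v\{a\|v-f^*\|_n^2-2\langle\epsilon,v-f^*\rangle_n+\tau\lambda_nQ_n(v)\}.$$
Apply (S12) with $\epsilon/a$ and $\tau/a$. Since $2kd\beta-\beta-1=\kappa$,
$$\Phi_n(a,\tau)\ \xrightarrow{\,p\,}\ Aa^{1-\theta}\tau^\theta-V_\sigma a^{-\kappa}\tau^{-\beta}.$$
Using $\hat f_\lambda$ as a candidate at $a=1\pm s$, where $0<s<1$, gives
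$$\frac{\Phi_n(1+s,\tau)-\Phi_n(1,\tau)}s\le\frac{\|\hat f_\lambda-f^*\|_n^2}r\le\frac{\Phi_n(1,\tau)-\Phi_n(1-s,\tau)}s.$$
Letting $n\to\infty$ and then $s\to0$ proves (2.2). The same argument in $\tau$ proves (2.3).

For $\lambda<\lambda'$, strong convexity of the two criteria gives
$$2\|\hat f_\lambda-\hat f_{\lambda'}\|_n^2\le(\lambda'-\lambda)\{Q_n(\hat f_\lambda)-Q_n(\hat f_{\lambda'})\}.$$
Thus $Q_n(\hat f_\lambda)$ is nonincreasing in $\lambda$. Moreover, $\|\hat f_{\tau\lambda_n}-\hat f_{\tau'\lambda_n}\|_n^2\le|\tau-\tau'|O_p(r)$ uniformly over $\tau,\tau'\ge\tau_0>0$. A finite grid now gives the uniformity in (2.2).

**Step 4: the ends of the path.** If $(1-\theta)A=0$, then $\inf L=0$, and (2.4) follows from (2.2). Otherwise, it suffices to show that, for any given $K$, there are $\tau_0$ and $\tau_1$ such that, with probability tending to one, the error exceeds $Kr$ for all $\lambda\notin[\tau_0\lambda_n,\tau_1\lambda_n]$.

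Fix $\tau$. For all $\lambda\ge\tau_1\lambda_n$, monotonicity of the penalty gives
$$\begin{aligned}\|\hat f_\lambda-f^*\|_n^2&\ge\min_v\{\|v-f^*\|_n^2+\tau\lambda_nQ_n(v)\}-\tau\lambda_nQ_n(\hat f_{\tau_1\lambda_n})\\&=r\{A\tau^\theta-\tau\Pi(\tau_1)/\tau_1+o_p(1)\}.\end{aligned}$$
Here we used (S12) with $\sigma=0$, and (2.3). Since $\Pi(\tau_1)/\tau_1\to0$ as $\tau_1\to\infty$, it is enough to take $\tau$ large and then $\tau_1$ large.

For small $\lambda$, put $t_\lambda=Q_n(\hat f_\lambda)^{1/d}$ and $\mu_\lambda=d\lambda t_\lambda^{d-1}$, with $\mu_\lambda=\lambda$ if $d=1$. Optimality gives
$$2\langle y-\hat f_\lambda,u\rangle_n\le\mu_\lambda Q_n(u)^{1/d}\quad\text{for all }u, \tag{S13}$$
with equality at $u=\hat f_\lambda$. Using this at $\lambda<\lambda'$ gives
$$2\|\hat f_\lambda-\hat f_{\lambda'}\|_n^2\le(\mu_{\lambda'}-\mu_\lambda)(t_\lambda-t_{\lambda'}).$$
Hence $\mu_\lambda\le\mu_{\lambda'}$ if $t_\lambda>t_{\lambda'}$. The same holds by definition if $t_\lambda=t_{\lambda'}$. For all $\lambda\le\tau_0\lambda_n$, (S13) therefore implies
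$$\|\hat f_\lambda-f^*\|_n^2\ge2\langle\hat f_\lambda-f^*,u\rangle_n-\|u\|_n^2\ge2\langle\epsilon,u\rangle_n-\|u\|_n^2-\mu_{\tau_0\lambda_n}Q_n(u)^{1/d}.$$
Take $u$ to be the fit to $\epsilon$ alone, with tuning parameter $\tau\lambda_n$. By (S12) and (2.3), the right side is at least
$$r\big\{V_\sigma\tau^{-\beta}-d\,\tau_0^{1/d}\Pi(\tau_0)^{1-1/d}(\beta V_\sigma\tau^{-\beta-1})^{1/d}+o_p(1)\big\}.$$
As $\tau_0\to0$, we have $\tau_0^{1/d}\Pi(\tau_0)^{1-1/d}=O(\tau_0^{\kappa/d})\to0$. Taking $\tau$ small and then $\tau_0$ small completes the proof. ∎

### S.3. Proof of Lemma 2

**The unit jump.** Multiplying $\psi$ by a smooth cut-off near zero shows that $B<\infty$. Let $B_T$ be the infimum of $\|w-\psi\|_{[-T,T]}^2+Q_{[-T,T]}(w)$, with no boundary conditions. Then $B_T\le B$. If $B_1=0$, there would be functions converging to $\psi$ in $L_2[-1,1]$ whose $k$th derivatives tend to zero as distributions. This is impossible because $D^k\psi\ne0$. Hence $B>0$.

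Take $w$ within $1/T$ of the infimum $B_T$. Each of $[1,T]$ and $[-T,-1]$ contains a unit interval on which $H_I(w-\psi)=O(1/T)$. Cutting off $w-\psi$ on these intervals and using (S3) gives $B\le B_T+o(1)$. Thus $B_T\to B$.

**Lower bound.** Suppose $J=J(t)\neq0$. As $x\to0$ through nonzero values,
$$f^*(t+x)=g_0(x)+J\psi(x)+o(|x|^l)$$
for a polynomial $g_0$ of degree at most $l$. Put
$$\delta=(\lambda|J|^{d-2})^{1/(2l+(k-l)d)},\qquad g(t+\delta x)=g_0(\delta x)+J\delta^lw(x). \tag{S14}$$
On $[t-T\delta,t+T\delta]$, both terms of $\mathcal E$ scale by the factor $J^2\delta^{2l+1}=|J|^q\lambda^\theta$, and the rescaled $f^*$ tends to $\psi$ in $L_2[-T,T]$. Letting $\lambda\to0$ and then $T\to\infty$ gives
$$\liminf_{\lambda\to0}\lambda^{-\theta}\inf_g\mathcal E_I(g)\ge B|J(t)|^q$$
for every interval $I$ with $t$ in its interior. Summing over short disjoint intervals around finitely many jumps proves (C2) and the lower bound in (C1).

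**Upper bound for step functions.** Suppose $f^{*(l)}$ is a step function with finitely many jumps. Near each jump, use (S14) with a nearly optimal $w$ from the definition of $B$. Elsewhere, take $g=f^*$. For small $\lambda$ the modified regions are disjoint, so $\limsup\lambda^{-\theta}M(\lambda,f^*)\le B\|J\|_q^q$.

**A seminorm.** Define
$$\|f\|_*=\sup_{\lambda>0}\{\lambda^{-\theta}M(\lambda,f)\}^{1/q},$$
a version of the real-interpolation seminorm. It is absolutely homogeneous, because $M(\lambda,cf)=c^2M(\lambda|c|^{d-2},f)$. Its unit ball is convex and closed in $L_2$, because $M(\lambda,\cdot)$ is convex and continuous. It is therefore a lower semicontinuous seminorm, possibly infinite.

If $f^{(l)}$ is a step function with $N$ jumps and is bounded in absolute value by $\eta$, then
$$\|f\|_*^q\le CN\eta^q. \tag{S15}$$
By homogeneity, we may take $\eta=1$. Extend $f^{(l)}$ by constants beyond $[0,1]$, without adding jumps. As in Bannick and Simon (2023), let $g$ be the convolution of $f$ with a smooth kernel that reproduces polynomials of degree $l$, scaled to have support $[-\delta,\delta]$. Both $g-f$ and $g^{(k)}$ vanish at distance more than $\delta$ from the jumps. Elsewhere they are bounded by $C\delta^l$ and $C\delta^{l-k}$, respectively. Thus
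$$M(\lambda,f)\le CN(\delta^{2l+1}+\lambda\delta^{1-(k-l)d}),$$
and the choice $\delta^{2l+(k-l)d}=\lambda$ proves (S15).

**Upper bound in general.** We use the classical approximation of functions of finite $p$-variation by step functions (see Bergh and Peetre (1974)). Changing countably many values does not affect $M$, so we may take $\phi=f^{*(l)}$ to be right-continuous, and continuous at one. Let $S$ bound its $p$-variation sums.

For $\eta>0$, put $s_0=0$ and $s_i=\inf\{x>s_{i-1}:|\phi(x)-\phi(s_{i-1})|>\eta\}$, for as long as this set is nonempty. Let $\phi_\eta$ equal $\phi(s_i)$ from each $s_i$ until the next. Then $|\phi-\phi_\eta|\le\eta$, and the jumps $z_i$ of $\phi_\eta$ satisfy
$$|z_i|\ge\eta,\qquad|z_i-J(s_i)|\le\eta,\qquad\sum_i|z_i|^p\le S.$$
In particular, there are at most $S\eta^{-p}$ of them. For each $e>0$,
$$\sum_i|z_i|^q\le S(e+\eta)^{q-p}+\sum_{t:|J(t)|>e}(|J(t)|+\eta)^q.$$
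The last sum has finitely many terms, so $\limsup_{\eta\to0}\sum_i|z_i|^q\le\|J\|_q^q$.

Let $f_\eta$ be the $l$-fold integral of $\phi_\eta$ with the same constants of integration as $f^*$. Then $f_\eta\to f^*$ uniformly. Telescoping along $\eta2^{-j}$, and using (S15) and lower semicontinuity, gives
$$\|f^*-f_\eta\|_*\le C\sum_{j\ge0}\{S(\eta2^{-j})^{q-p}\}^{1/q}.$$
This tends to zero with $\eta$, since $p<q$. By (S1) and the bound for step functions,
$$\limsup_{\lambda\to0}\lambda^{-\theta}M(\lambda,f^*)\le(1+\alpha)B\sum_i|z_i|^q+C_\alpha\|f^*-f_\eta\|_*^q.$$
Letting $\eta\to0$ and then $\alpha\to0$ proves (C1).

**Condition (C3).** By (2.5), $\gamma\ge2k/(4k+1)\ge4/9$, so $k\gamma>1/2$. If $l\ge1$, then $f^*$ is Lipschitz, and we take $b=2$. If $l=0$, finite $p$-variation of the original $f^*$ gives $b=\min(1,2/p)$. This exceeds $\gamma$ when $p\le2$. When $p>2$, the inequality $p<q=2+(d-2)/(kd)$ forces $d>2$ and $p<5/2$. Then $\gamma<1/2<2/p$. ∎

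### S.4. Proofs of Lemma 3 and Corollary 2

*Proof of Lemma 3.* The argument applies to every $d$. The function
$$\Lambda(x)=\sum_{m\ge0}2^{-m/q}\operatorname{dist}(2^mx,\mathbb Z)$$
is Hölder continuous of order $1/q$, as one sees by splitting the series for $\Lambda(x)-\Lambda(x')$ at $2^m\approx|x-x'|^{-1}$. Its increments over the two halves of a dyadic interval of length $2^{1-j}$ differ by $2^{(1-j)/q}$, since only the term $m=j-1$ contributes to that difference. Hence
$$\sum_{i=1}^{2^j}|\Lambda(i2^{-j})-\Lambda((i-1)2^{-j})|^q\ge2^{-q}. \tag{S16}$$

We inductively construct sets $\mathcal T_j$ of $2^j$ irrational points in $(0,1)$, starting from any $\mathcal T_1$. Given $\mathcal T_j$, let $F_j$ be its empirical distribution function, and let $f_j$ be the $l$-fold integral from zero of the step function $\Lambda\circ F_j$. By Theorem 1, Lemma 2 and (S16), there are a constant $c>0$, independent of $j$, and an integer $n_j>n_{j-1}$ with
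$$\Pr\{n_j^\gamma R_{n_j}(f_j)\ge c\}\ge1-1/j.$$
Surround the points of $\mathcal T_j$ by disjoint closed intervals that lie inside those of the previous stage, avoid all points $i/n_j$, and have total length at most $1/n_j$. Form $\mathcal T_{j+1}$ by choosing two irrational interior points in each.

For $j'>j$, we have $|F_{j'}-F_j|\le2^{-j}$, and $F_{j'}=F_j$ outside the intervals of stage $j$. So $F_j$ converges uniformly to a continuous nondecreasing function $F$. Then $\Lambda\circ F$ is continuous and has finite $q$-variation. Its $l$-fold integral $f^*$ satisfies $\|f^*-f_j\|_{n_j}\le C/n_j$.

The map $y\mapsto\hat f_\lambda$ is a proximal map, and hence nonexpansive. With the same errors in both models, it follows that
$$|R_{n_j}(f^*)^{1/2}-R_{n_j}(f_j)^{1/2}|\le2C/n_j.$$
Thus $\Pr\{n_j^\gamma R_{n_j}(f^*)\ge c/2\}\to1$. ∎

*Proof of Corollary 2.* Take $\theta=1$ and $A=P_k(f^*)$, so that $\gamma=2k/(2k+1)$. Condition (C3) holds because $f^*$ is Lipschitz, and clearly $M(\lambda,f^*)\le\lambda A$.

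By singularity, there is a finite union of intervals $U$ with $|U|\le\eta$ and $Q_U(f^*)\ge A-\eta$. If $\mathcal E_U(g_\lambda)=O(\lambda)$, then $g_\lambda\to f^*$ in $L_2(U)$, and lower semicontinuity gives $\liminf Q_U(g_\lambda)\ge A-\eta$. This proves (C2), and hence (C1). Since $\inf L=0$, the result follows from (2.4). ∎

### S.5. The explicit constants

Let $d=2$. Restricting $G([0,T])$ to periodic functions gives a value between $G^0$ and $G$. In the Fourier basis, this value is $\sum_{j\in\mathbb Z}Z_j^2/\{1+(2\pi j/T)^{2k}\}$, with independent standard normal $Z_j$. Therefore $V=(2\pi)^{-1}\int_{\mathbb R}(1+s^{2k})^{-1}ds$.

Since $B_T\to B$, the support restriction in the definition of $B$ may be dropped. Minimizing frequency by frequency then gives $B=(2\pi)^{-1}\int_{\mathbb R}s^{2k-2l-2}(1+s^{2k})^{-1}ds$. Evaluating the two integrals gives (4.1).

Now let $(k,l,d)=(2,0,1)$, and let $w_0$ be the ramp of half-width $\delta=\sqrt6$. Let $z$ be the odd function that equals $1$ on $(-\infty,-\delta]$ and $1-(x+\delta)^3/(6\delta)$ on $[-\delta,0]$. Then $|z|\le1$, $z''=2(\psi-w_0)$ and $\int z\,D^2w_0=Q_{\mathbb R}(w_0)$. For compactly supported $u$, it follows that
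$$Q_{\mathbb R}(w_0+u)\ge Q_{\mathbb R}(w_0)+2\int(\psi-w_0)u.$$
Adding $\|w_0+u-\psi\|_{\mathbb R}^2$ to both sides shows that $w_0$ is optimal. Thus $B=(2/3)^{1/2}$, as used in Section 2.1.
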